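\documentclass[journal, onecolumn, draftcls]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,bm,dsfont}

\newtheorem{theorem}{Theorem}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\Espcc}{E_{\text{sp}}^{\text{cc}}}
\newcommand{\Ezcc}{E_0^{\text{cc}}}
\newcommand{\EH}{E_{\text{H}}}
\newcommand{\Pe}{\mathsf{P}_{\text{e}}}
\newcommand{\Pem}{\mathsf{P}_{\text{e}|m}}
\newcommand{\Pemax}{\mathsf{P}_{\text{e,max}}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{A Short Proof of the Sphere Packing Bound for Constant Composition Codes on Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai and Winter proved the sphere packing bound on the error exponent of constant composition codes for classical-quantum channels with a finite input alphabet and a finite dimensional output. We give a short and elementary proof of their theorem, for every positive rate and every composition. The idea is to form Nussbaum--Szko{\l}a distributions from non-orthogonal resolutions of the identity as well as from eigenbases. The pairs of divergences produced by a change of measure then fill a convex set in the plane, and the bound is read off a separating line. The proof uses no optimal auxiliary state, no derivatives and no operator concavity. We then show that the same set describes the exponent in Haroutunian's form, except possibly at one rate, and that the bound for conditional compositions is a corollary.
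\end{abstract}

\section{Introduction}

The sphere packing bound limits the exponential rate at which the error probability of a code can decay. For classical channels it was proved by Shannon, Gallager and Berlekamp \cite{sgb}, after work of Fano \cite{fano}. Haroutunian \cite{haroutunian} obtained it for every composition by a change of measure to an auxiliary channel. For classical-quantum channels, the direct analog of his argument gives a weaker exponent \cite{winter}. Dalai \cite{dalai} reached the stronger one by combining the method of \cite{sgb} with the distributions of Nussbaum and Szko{\l}a \cite{ns}, and Dalai and Winter \cite[Th.~1]{dw} proved the bound for an arbitrary composition.

These quantum proofs test a codeword against an auxiliary state. Much of the work goes into choosing this state together with a R\'enyi order, since the best choice of each depends on the other. In \cite{dw} the optimal state is followed continuously as the order varies, and three ranges of rates are treated separately. Cheng, Hsieh and Tomamichel \cite{cht}, who also obtain a polynomial prefactor, establish a saddle point in the two variables, as Altu\u{g} and Wagner \cite{aw} had done classically. Vazquez-Vilar \cite{vv} recently treated cost constraints, with a short proof of the testing inequality followed by an analysis of the optimal state and a grid of orders. Oufkir, Tomamichel and Berta \cite[App.~B]{otb} give another proof of the bound optimized over the composition. As in \cite{cht}, they apply Blahut's change of measure \cite{blahut} to the Nussbaum--Szko{\l}a distributions.

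In this paper, we prove the theorem of Dalai and Winter, under their assumptions of a finite alphabet and a finite dimensional output, without making this joint choice. We keep the inequality of \cite{ns} and the change of measure of \cite{haroutunian,blahut}. Our contribution is the observation that these steps never use the orthogonality of the eigenvectors of the auxiliary state. Once orthogonality is dropped, any two choices of the auxiliary objects can be time-shared, so the resulting pairs of divergences form a convex set. A single separation in the plane then finishes the proof. The only other tool is Chebyshev's inequality. Like the original theorem, ours concerns the exponent, and we do not recover the prefactor of \cite{cht}. We also discuss the connection with Haroutunian's form of the bound, and we deduce the bound of \cite[Sec.~V-A]{dw} for conditional compositions.

\section{Definitions}
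\label{sec:def}

A classical-quantum channel assigns to each symbol $x$ of a finite alphabet $\mathcal{X}$ a density operator $S_x$ on a finite dimensional Hilbert space $\mathcal{H}$. A sequence $\bm{x}\in\mathcal{X}^n$ produces the state $\bm{S}_{\bm{x}}=S_{x_1}\otimes\cdots\otimes S_{x_n}$. A code of length $n$ consists of codewords $\bm{x}_1,\ldots,\bm{x}_M$ and operators $\Pi_m\geq0$ with $\sum_m\Pi_m\leq\id$. Its rate is $R_n=(\log M)/n$, and it has composition $P_n$ if every codeword contains each symbol $x$ exactly $nP_n(x)$ times. Its error probabilities are
\begin{equation*}
\Pem=\Tr\bm{S}_{\bm{x}_m}(\id-\Pi_m),\qquad
\Pemax=\max_m\Pem,\qquad
\Pe=\frac1M\sum_m\Pem .
\end{equation*}
We let $E(R,P)$ be the supremum of $\limsup_n-\frac1n\log\Pemax$ over all sequences of codes with $\liminf_n R_n\geq R$ and $P_n\to P$. Logarithms are natural, terms of zero weight are omitted from sums, and the zeroth power of a positive operator is the projector on its support. For families $V=\{V_x\}$ and $W=\{W_x\}$ of distributions on a finite set, we write
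\begin{equation*}
D(V\|W|P)=\sum_{x}P(x)\sum_y V_x(y)\log\frac{V_x(y)}{W_x(y)} .
\end{equation*}

We now define the auxiliary objects. For each $x$, fix an orthonormal eigenbasis, so that $S_x=\sum_i\lambda_{x,i}\proj{e_{x,i}}$. By a \emph{frame} we mean a finite family of vectors $f_j\in\mathcal{H}$, not necessarily orthogonal or normalized, with weights $\mu_j>0$, such that
\begin{equation}
\sum_j\proj{f_j}=\id
\qquad\text{and}\qquad
F=\sum_j\mu_j\proj{f_j}\ \text{ has trace one}.
\label{eq:frame}
\end{equation}
For example, an orthonormal eigenbasis of a full rank density operator, weighted by the eigenvalues, is a frame. Given a frame, define for $y=(i,j)$
\begin{equation}
p_x(y)=\lambda_{x,i}\,|\braket{e_{x,i}}{f_j}|^2,\qquad
q_x(y)=\mu_j\,|\braket{e_{x,i}}{f_j}|^2 .
\label{eq:pq}
\end{equation}
By \eqref{eq:frame} these are probability distributions, and $q_x(y)>0$ whenever $p_x(y)>0$. For an eigenbasis of $F$ they are the distributions of \cite{ns}. An \emph{auxiliary channel} for the frame is a family of distributions $V_x$, each supported inside the support of $p_x$. For a given $P$, let $\Z\subset[0,\infty)^2$ be the set of all points
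\begin{equation}
(\alpha,\beta)=\bigl(D(V\|p|P),\,D(V\|q|P)\bigr)
\label{eq:Z}
\end{equation}
obtained from a frame and an auxiliary channel for it. Finally, with $\inf\emptyset=\infty$, let
\begin{equation}
\EH(R,P)=\inf\{\alpha:(\alpha,\beta)\in\Z,\ \beta<R\}.
\label{eq:EH}
\end{equation}

\section{Sphere Packing Bound for Constant Composition Codes}

The theorem to be proved is the following.

\begin{theorem}[Dalai and Winter \cite{dw}]
\label{th:sp}
For every channel as in Section~\ref{sec:def}, every distribution $P$ and all $0<\varepsilon<R$,
\begin{equation*}
E(R,P)\leq\Espcc(R-\varepsilon,P),
\end{equation*}
where
\begin{align}
\Espcc(R,P)&=\sup_{\rho\geq0}\left[\Ezcc(\rho,P)-\rho R\right],\\
\Ezcc(\rho,P)&=\min_F\left[-(1+\rho)\sum_xP(x)\log\Tr\bigl(S_x^{\frac{1}{1+\rho}}F^{\frac{\rho}{1+\rho}}\bigr)\right],
\label{eq:E0}
\end{align}
and $F$ ranges over the density operators on $\mathcal{H}$. The bound remains true if $E(R,P)$ is defined with $\Pe$ in place of $\Pemax$.
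\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:proof}.
\end{IEEEproof}

The proof has a simple picture. A change of measure shows that no point of $\Z$ lies in the quadrant $\{\alpha<E(R,P),\ \beta<R\}$. Since $\Z$ is convex, a line separates it from this quadrant. The slope of the line gives the parameter $\rho$, and this one value of $\rho$ works for all states $F$ at once.

Frames are there to make the convexity immediate. The eigenvectors of a mixture of two states bear no simple relation to those of the two states. The union of the two eigenbases, suitably rescaled, is instead a frame for the mixture, and its distributions \eqref{eq:pq} are just the two original ones placed side by side.

\section{Connections with Haroutunian's Bound}

Suppose that the $S_x$ commute, with eigenvalues $W_x(y)$ in a common eigenbasis. If we use only this basis as a frame, then $p_x$ is $W_x$, and $q_x$ is an output distribution which does not depend on $x$. The infimum of $\beta$ over this distribution is the mutual information $I(P,V)$, and \eqref{eq:EH} becomes Haroutunian's expression $\inf\{D(V\|W|P):I(P,V)<R\}$.

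For non-commuting states, auxiliary \emph{quantum} channels give in general a weaker bound \cite{winter,dw,cht}. The next theorem, which is not needed for Theorem~\ref{th:sp}, shows that the auxiliary \emph{classical} channels in \eqref{eq:EH} give exactly the sphere packing exponent. Let $R_\infty(P)$ be the infimum of the rates at which $\Espcc(\cdot,P)$ is finite.

\begin{theorem}
\label{th:har}
For every channel as in Section~\ref{sec:def}, every $P$ and all $0<\varepsilon<R$,
\begin{equation*}
\Espcc(R,P)\leq\EH(R,P)\leq\Espcc(R-\varepsilon,P).
\end{equation*}
In particular, $\EH(R,P)=\Espcc(R,P)$ for every positive $R\neq R_\infty(P)$.
\end{theorem}

\begin{IEEEproof}
The second inequality is proved in Steps 2--4 of Appendix~\ref{app:proof}. For the first, let $\rho\geq0$ and $s=\rho/(1+\rho)$. Jensen's operator inequality \cite{hp} states that $\sum_jK_j^\dagger g(X_j)K_j\leq g(\sum_jK_j^\dagger X_jK_j)$ if $g$ is operator concave on $(0,\infty)$, the $X_j$ are positive definite and $\sum_jK_j^\dagger K_j=\id$. Taking $g(t)=t^s$, $X_j=\mu_j\id$ and $K_j=(\proj{f_j})^{1/2}$, we find $\sum_j\mu_j^s\proj{f_j}\leq F^s$ for every frame. Together with the concavity of the logarithm, this gives
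\begin{align*}
\sum_yV_x(y)\log\frac{V_x(y)}{p_x(y)^{1-s}q_x(y)^s}
&\geq-\log\sum_yp_x(y)^{1-s}q_x(y)^s\\
&=-\log\Tr\Bigl(S_x^{1-s}\sum_j\mu_j^s\proj{f_j}\Bigr)
\geq-\log\Tr\bigl(S_x^{1-s}F^s\bigr).
\end{align*}
Averaging over $P$ and multiplying by $1+\rho$, we get $\alpha+\rho\beta\geq\Ezcc(\rho,P)$ on $\Z$. Hence $\beta<R$ implies $\alpha\geq\Ezcc(\rho,P)-\rho R$ for all $\rho\geq0$, which is the first inequality.

The function $\Espcc(\cdot,P)$ is convex and non-increasing. It is therefore finite and continuous above $R_\infty(P)$, and it is infinite below. Letting $\varepsilon\to0$ proves the last claim.
\end{IEEEproof}

\section{Conditional Compositions}

Let $\mathcal{A}$ be a finite set and, for each $a\in\mathcal{A}$, let $\mathfrak{C}_a$ be a channel as in Section~\ref{sec:def}, with states $S_{a,x}$ on $\mathcal{H}$. A sequence $\bm{a}\in\mathcal{A}^n$ of composition $P_n$, known at both ends, prescribes that $\mathfrak{C}_{a_t}$ is used at time $t$. Every codeword is required to contain $x$ in exactly $nP_n(a)Q_n(x|a)$ of the positions where $a_t=a$. Define $E(\{\mathfrak{C}_a\},R,Q|P)$ in the same way as $E(R,P)$, with $P_n\to P$ and $Q_n\to Q$. In \cite{dw} the following bound is obtained by adapting the proof of Theorem~\ref{th:sp}. It also follows from the statement of that theorem.

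\begin{theorem}[Dalai and Winter {\cite[Sec.~V-A]{dw}}]
In this setting, for all $0<\varepsilon<R$,
\begin{equation*}
E(\{\mathfrak{C}_a\},R,Q|P)\leq\sup_{\rho\geq0}\left[\sum_aP(a)\Ezcc\bigl(\mathfrak{C}_a,\rho,Q(\cdot|a)\bigr)-\rho(R-\varepsilon)\right],
\end{equation*}
where $\Ezcc(\mathfrak{C}_a,\cdot,\cdot)$ is the function \eqref{eq:E0} of the channel $\mathfrak{C}_a$.
\end{theorem}

\begin{IEEEproof}
Consider the single channel $(a,x)\mapsto\proj{a}\otimes S_{a,x}$. There are $e^{n(H(P)+o(1))}$ sequences $\bm{a}'$ of composition $P_n$, where $H$ is the entropy \cite{ck}. For each of them, choose a permutation of the positions which takes $\bm{a}$ to $\bm{a}'$, and apply it to the given code. The union of these permuted codes is a code for the single channel: the receiver reads $\bm{a}'$ and then uses the corresponding permuted decoder. It has the same error probabilities, rate $R_n+H(P)+o(1)$, and composition $P_n(a)Q_n(x|a)$.

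Apply Theorem~\ref{th:sp} at rate $R+H(P)$. In \eqref{eq:E0} take $F=\sum_aP(a)\proj{a}\otimes F_a$, where $F_a$ attains $\Ezcc(\mathfrak{C}_a,\rho,Q(\cdot|a))$. This bounds the function \eqref{eq:E0} of the single channel by $\rho H(P)+\sum_aP(a)\Ezcc(\mathfrak{C}_a,\rho,Q(\cdot|a))$, and the two terms $\rho H(P)$ cancel.
\end{IEEEproof}

\appendices

\section{Proof of Theorem \ref{th:sp}}
\label{app:proof}

Step 1 shows that $E(R,P)\leq\EH(R,P)$. Steps 2--4, which do not involve codes, show that $\EH(R,P)\leq\Espcc(R-\varepsilon,P)$.

\medskip
\noindent\emph{Step 1: Change of measure.}
Fix a frame and an auxiliary channel whose point $(\alpha,\beta)$ has $\beta<R$. Let $0<\delta<R-\beta$, and put $A=e^{n(\alpha+\delta)}$ and $B=e^{n(\beta+\delta)}$. Take a sequence of codes with $\liminf_nR_n\geq R$ and $P_n\to P$, and a codeword $\bm{x}_m=(x_1,\ldots,x_n)$. Bold letters denote products along this codeword: $\bm{e}_{\bm{i}}=\bigotimes_te_{x_t,i_t}$, $\bm{f}_{\bm{j}}=\bigotimes_tf_{j_t}$, $\bm{p}(\bm{y})=\prod_tp_{x_t}(y_t)$, and likewise for $\bm{\lambda}_{\bm{i}}$, $\bm{\mu}_{\bm{j}}$, $\bm{q}$ and $\bm{V}$. Both $\{\bm{e}_{\bm{i}}\}$ and $\{\bm{f}_{\bm{j}}\}$ resolve the identity, and $0\leq\Pi_m\leq\id$, so
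\begin{align*}
\Pem&\geq\Tr\bm{S}_{\bm{x}_m}(\id-\Pi_m)^2
=\sum_{\bm{i},\bm{j}}\bm{\lambda}_{\bm{i}}\,\bigl|\bra{\bm{e}_{\bm{i}}}(\id-\Pi_m)\ket{\bm{f}_{\bm{j}}}\bigr|^2,\\
\Tr F^{\otimes n}\Pi_m&\geq\Tr F^{\otimes n}\Pi_m^2
=\sum_{\bm{i},\bm{j}}\bm{\mu}_{\bm{j}}\,\bigl|\bra{\bm{e}_{\bm{i}}}\Pi_m\ket{\bm{f}_{\bm{j}}}\bigr|^2 .
\end{align*}
The two matrix elements add up to $\braket{\bm{e}_{\bm{i}}}{\bm{f}_{\bm{j}}}$. Since $|z|^2+|z'|^2\geq\frac12|z+z'|^2$, we obtain, as in \cite{ns},
\begin{equation}
A\,\Pem+B\Tr F^{\otimes n}\Pi_m\geq\frac12\sum_{\bm{y}}\min\{A\,\bm{p}(\bm{y}),\,B\,\bm{q}(\bm{y})\}.
\label{eq:ns}
\end{equation}
Under $\bm{V}$, each of $\frac1n\log(\bm{V}/\bm{p})$ and $\frac1n\log(\bm{V}/\bm{q})$ is an average of $n$ independent terms, bounded by a constant that depends on neither $n$ nor $m$. Their means are $D(V\|p|P_n)\to\alpha$ and $D(V\|q|P_n)\to\beta$. By Chebyshev's inequality, for large $n$ and all $m$, the event $\bm{V}\leq\min\{A\bm{p},B\bm{q}\}$ has $\bm{V}$-probability at least $1/2$. The right hand side of \eqref{eq:ns} is then at least $1/4$. Averaging over $m$ and using $\sum_m\Tr F^{\otimes n}\Pi_m\leq1$, we get
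\begin{equation*}
A\,\Pe+\frac{B}{M}\geq\frac14 .
\end{equation*}
As $B/M\to0$, we have $\Pemax\geq\Pe\geq\frac18e^{-n(\alpha+\delta)}$ for large $n$. Letting $\delta\to0$ and taking the infimum over $(\alpha,\beta)$ gives $E(R,P)\leq\EH(R,P)$, for either error criterion.

\medskip
\noindent\emph{Step 2: The set $\Z$ is convex.}
Take two frames $\{f_j,\mu_j\}$ and $\{f'_k,\mu'_k\}$ with auxiliary channels $V$ and $V'$, and let $0<\theta<1$. The vectors $\sqrt{\theta}f_j$ and $\sqrt{1-\theta}f'_k$, with their weights unchanged, together satisfy \eqref{eq:frame}. The distributions of this new frame are $\theta p_x\oplus(1-\theta)p'_x$ and $\theta q_x\oplus(1-\theta)q'_x$, on the disjoint union of the two alphabets. Use $\theta V_x\oplus(1-\theta)V'_x$ as its auxiliary channel. The factors $\theta$ and $1-\theta$ cancel inside the logarithms, so the new point is $\theta(\alpha,\beta)+(1-\theta)(\alpha',\beta')$.

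\medskip
\noindent\emph{Step 3: Separation.}
Let $\eta$ be any finite number with $0\leq\eta\leq\EH(R,P)$. By \eqref{eq:EH}, the non-empty convex set $\Z$ does not meet the quadrant $\{\alpha<\eta,\ \beta<R\}$, so a line separates them. Since the quadrant is unbounded below in both coordinates, this means that there are $u,w\geq0$, not both zero, with
\begin{equation*}
u\alpha+w\beta\geq u\eta+wR\qquad\text{on }\Z .
\end{equation*}
If $u>0$, put $\rho=w/u$. If $u=0$, then $\beta\geq R$ and $\alpha\geq0$ on $\Z$, and we put $\rho=\eta/\varepsilon$. Either way,
\begin{equation}
\alpha+\rho\beta\geq\eta+\rho(R-\varepsilon)\qquad\text{on }\Z .
\label{eq:line}
\end{equation}

\medskip
\noindent\emph{Step 4: Evaluation.}
Put $s=\rho/(1+\rho)$, and let $F$ be any full rank density operator. Use its eigenbasis as the frame, with the auxiliary channel
\begin{equation*}
V_x(y)=\frac{p_x(y)^{1-s}q_x(y)^s}{N_x},\qquad
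N_x=\sum_yp_x(y)^{1-s}q_x(y)^s=\Tr\bigl(S_x^{1-s}F^s\bigr)>0 .
\end{equation*}
On the support of $V_x$ we have $\log(V_x/p_x)+\rho\log(V_x/q_x)=-(1+\rho)\log N_x$. For this point of $\Z$, therefore, \eqref{eq:line} reads
\begin{equation*}
-(1+\rho)\sum_xP(x)\log\Tr\bigl(S_x^{\frac1{1+\rho}}F^{\frac{\rho}{1+\rho}}\bigr)\geq\eta+\rho(R-\varepsilon).
\end{equation*}
The infimum of the left hand side over full rank $F$ is $\Ezcc(\rho,P)$. For $\rho>0$ this follows by continuity, and for $\rho=0$ both are zero. Hence
\begin{equation*}
\eta\leq\Ezcc(\rho,P)-\rho(R-\varepsilon)\leq\Espcc(R-\varepsilon,P).
\end{equation*}
Since $\eta$ was arbitrary, $\EH(R,P)\leq\Espcc(R-\varepsilon,P)$, and the theorem follows.\hfill$\blacksquare$

\section{A Remark on Other Proofs}

Step 1 is, up to the use of frames, the change of measure found in \cite{blahut,cht,otb}, and Step 4 is the usual computation with tilted distributions \cite{blahut,ck}. The saving lies in what comes between them.

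A natural way to assemble Theorem~\ref{th:sp} from known results is to apply the converse part of the quantum Hoeffding bound \cite{nagaoka,ansv}, extended to non-identical factors, for each fixed $F$. That converse already consists of an estimate like Step 1 and a duality argument in the R\'enyi order. It leaves a bound of the form $\inf_F\sup_\rho$. A second duality argument, based on the operator concavity of $F\mapsto F^s$, is then needed to exchange the two optimizations, and this is the role of the saddle point in \cite[Prop.~3]{cht}. In \cite{dw} and \cite{vv} the state and the order are matched through the continuity of the optimal state instead. In our proof, Step 3 does the work of both dualities, and the convexity which it requires is the identity in Step 2. Moreover, since all the auxiliary states have full rank, symbols with $P(x)=0$ need no separate treatment.

Separation by a line is the familiar link between the two classical forms of the exponent \cite{blahut,ck}. Mixing auxiliary output distributions also has a classical precedent in Augustin's method, where they are averaged over a range of orders \cite{nakiboglu}. To our knowledge, the use of non-orthogonal frames to time-share Nussbaum--Szko{\l}a distributions in the sphere packing bound is new.

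\end{document}
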